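\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Doubly Exponential Worst-Case Length of the Quasi-distance Proximal Point Method for Convex Multi-Objective Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Oliveira and Greg\'orio introduced a proximal scalarization method regularized by a quasi-distance $q$ with $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$, and proved that its cluster points are weak Pareto solutions. We determine how far its iterates can travel. Let $\kappa=\beta/\alpha$. For convex objectives on $\R^n$, one of them coercive, the length of every trajectory is at most $(640\kappa)^{2^{n-1}}$ times the diameter of the initial level set. The exponent is exact: for $n\ge2$ and $\kappa\ge200$, the ratio exceeds $(\kappa/200)^{2^{n-1}}$ for a suitable objective, quasi-distance and sequence of proximal parameters. The worst case remains doubly exponential in $n$ for every fixed $\kappa>1$, and also for the $\ell_1$ distance, whereas for the Euclidean distance it is known to be at most $n^{O(n)}$. The upper bound follows from an inequality, with optimal exponent, that holds for all polygonal paths.
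\end{abstract}

\section{Introduction}
We consider the multi-objective problem
\begin{equation}\label{problem}
\min\{F(x):\ x\in\R^n\},
\end{equation}
where the components of $F=(F_1,\dots,F_m):\R^n\to\R^m$ are convex and at least one of them is coercive. Background and applications can be found in Miettinen \cite{Miettinen}.

The proximal point method of Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar} minimizes a convex function by repeatedly penalizing the squared Euclidean distance to the current point. Bonnel et al.\ \cite{BIS} carried it over to vector optimization, and Greg\'orio and Oliveira \cite{GO} gave a scalarized version with an auxiliary variable. The iterates of such methods are usually controlled through Fej\'er monotonicity, which says that their distance to a suitable solution never increases.

Rocha, Oliveira and Greg\'orio \cite{ROG} replaced the Euclidean distance by a quasi-distance $q$ satisfying, for some $\alpha,\beta>0$,
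\begin{equation}\label{ab}
\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad(x,y\in\R^n).
\end{equation}
Their logarithmic quasi-distance proximal point scalarization (LQDPS) method starts at $(x^0,z^0)\in\R^n\times\R^m_{++}$ and selects
\begin{equation}\label{method}
(x^{k+1},z^{k+1})\in\argmin_{x\in\Omega^k,\ z\in\R^m_{++}}
\Big\{f(x,z)+\nu_kH_k(z)+\frac{\mu_k}{2}q^2(x,x^k)\Big\}.
\end{equation}
Here $\mu_k,\nu_k>0$, the function $f$ is a scalarization of $F$ with the properties (P1)--(P4) of Section \ref{sec:mo}, and
\[
\Omega^k=\{x:\ F(x)\le F(x^k)\},\qquad
H_k(z)=\sum_{i=1}^m\Big(\frac{z_i}{z_i^k}-\log\frac{z_i}{z_i^k}-1\Big).
\]
For $\mu_k$ bounded away from $0$ and $\infty$, they proved that $\{x^k\}$ is bounded and that its cluster points are weak Pareto solutions. They did not prove that $\{x^k\}$ converges, or estimate how far it moves. The second question is natural in the economic reading of Moreno et al.\ \cite{Moreno}, in which $q$ is a cost of changing one's habits.

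We answer it in terms of the dimension and the \emph{distortion} $\beta/\alpha$. Call an \emph{instance} any choice of $m$, $F$, $f$, $q$, starting point and parameters as above, with $0<\inf\mu_k\le\sup\mu_k<\infty$, together with a sequence generated by \eqref{method}. When $\Omega^0$ is not a single point, the \emph{relative length} of the instance is
\[
\frac{1}{\diam\Omega^0}\sum_{k=0}^\infty\|x^{k+1}-x^k\|.
\]
Let $\Lambda_n(\kappa)$ be the supremum of the relative lengths of instances in $\R^n$ with $\beta/\alpha\le\kappa$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is
\begin{equation}\label{main}
\Big(\frac{\kappa}{200}\Big)^{2^{n-1}}\ \le\ \Lambda_n(\kappa)\ \le\ (640\,\kappa)^{2^{n-1}}.
\end{equation}
The upper bound holds for all $n\ge1$ and $\kappa\ge1$, and implies convergence of the whole sequence. The lower bound is proved for $n\ge2$ and $\kappa\ge200$. Thus each additional variable essentially squares the worst-case length.

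Large distortion is not needed for doubly exponential growth. For every fixed $\kappa>1$ we show that $\log_2\log_2\Lambda_n(\kappa)=n+O(1)$ (Theorem \ref{thm:near}). An unusual quasi-distance is not needed either. For $q(x,y)=\|x-y\|_1$, the simplest member of the family used in \cite{Moreno,ROG}, the same iterated logarithm of the worst relative length is $n+O(\log n)$ (Theorem \ref{thm:l1}). In all the lower bounds the parameters $\mu_k$ are chosen together with the objective.

The closest earlier results concern the Euclidean case $\kappa=1$. Manselli and Pucci \cite{MP} bounded the length of steepest descent curves of quasiconvex functions by means of the mean width of their convex hull. Daniilidis et al.\ \cite{DDDL} extended this to self-contracted curves and applied it to proximal sequences. This theory gives $\Lambda_n(1)\le n^{O(n)}$; see also Gupta et al.\ \cite{GBR}. Stepanov and Teplitskaya \cite{ST} proved finite length for bounded self-contracted curves in any norm on $\R^n$, and Daniilidis et al.\ \cite{DDD} allowed a relative defect smaller than $1/n$ in the Euclidean definition. However, a non-Euclidean projection onto a convex set can increase the distance to other points of the set, so the argument that makes proximal sequences self-contracted fails for \eqref{method}. Related difficulties with general norms are studied in \cite{OS,RQ}. Other approaches assume a summability condition on the changes of the metric, as in Combettes and V\~u \cite{CV}, or the Kurdyka--\L ojasiewicz inequality, as in \cite{ABS,Moreno}. Convex functions can violate that inequality, as Bolte et al.\ \cite{BDLM} showed.

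Like Manselli and Pucci, we follow the convex hull of the remaining part of the path. The mean width alone does not pay for each step when $\kappa>1$, because a step may change the support function on a very thin set of directions. We show that changes confined to sets of small diameter have small total size, and then lower the dimension with a random hyperplane. Each such reduction, after the first, costs one square root. The examples reverse this procedure.

Section \ref{sec:geo} recalls quasi-distances and proves the geometric inequality. Section \ref{sec:mo} collects the multi-objective notions. Section \ref{sec:method} proves the upper bound and convergence, and Section \ref{sec:var} treats variants of the method. The worst-case examples are constructed in Section \ref{sec:ex}.

\section{Quasi-distances and Convex Hulls}\label{sec:geo}
Unless another norm is indicated, $\|\cdot\|$, $\dist$ and $\diam$ are Euclidean. The closed unit ball is $B$, and $\diam\emptyset=0$.

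\subsection{Quasi-distance}
\begin{definition}
A \emph{quasi-distance} on $\R^n$ is a function $q:\R^n\times\R^n\to\R_+$ such that $q(x,z)\le q(x,y)+q(y,z)$ for all $x,y,z$, and $q(x,y)=q(y,x)=0$ exactly when $x=y$. It has \emph{distortion at most $\kappa$} if \eqref{ab} holds with $\beta/\alpha\le\kappa$.
\end{definition}
By the triangle inequality, \eqref{ab} makes $q$ Lipschitz continuous in each variable.

\begin{example}[\cite{Moreno}]\label{ex:moreno}
For $c_i^\pm>0$, the function
\[
q(x,y)=\sum_{i=1}^n\max\{c_i^+(y_i-x_i),\,c_i^-(x_i-y_i)\}
\]
is a quasi-distance satisfying \eqref{ab}. When all $c_i^\pm=1$ it is $\|x-y\|_1$, which has distortion $\sqrt n$.
\end{example}

\subsection{Depth and length of a polygonal path}
In this subsection $x^0,\dots,x^N$ are arbitrary points of $\R^n$. Sums run over $0\le k<N$. Put
\begin{equation}\label{depth}
\delta_k=\dist\big(x^k,\conv\{x^{k+1},\dots,x^N\}\big),\quad
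T=\sum_k\|x^{k+1}-x^k\|,\quad R=\max_k\|x^k-x^N\|.
\end{equation}
We call $\sum_k\delta_k$ the \emph{depth} of the path. It is at most the length $T$. We will show that it is much smaller when $T/R$ is large.

Translate the points so that $x^N=0$, and define, for $u\in\R^n$,
\[
S_k(u)=\max_{j\ge k}\ip{u}{x^j},\qquad
g_k(u)=S_k(u)-\ip{u}{x^k},\qquad
\tilde g_k(u)=S_{k+1}(u)-\ip{u}{x^k}.
\]
These functions are convex. With $\varphi_k=S_k-S_{k+1}=\max\{-\tilde g_k,0\}$ we have
\begin{equation}\label{recursion}
g_N=0,\qquad \tilde g_k=g_{k+1}+\ip{\cdot}{x^{k+1}-x^k},\qquad
g_k=\max\{\tilde g_k,0\}=\tilde g_k+\varphi_k .
\end{equation}
On $B$ we have $\sum_k\varphi_k=S_0\le R$. The separation theorem gives $\max_B\varphi_k=\delta_k$. For a nonempty compact convex set $C\subset B$, let
\[
h_k(C)=\max_C\varphi_k,\qquad
D_k(C)=\diam\{u\in C:\ \varphi_k(u)>0\},\qquad
P(C)=\sum_kh_k(C).
\]
Then $P(B)$ is the depth, and $P(C)\le T$. We omit the argument $C$ of $h_k$ and $D_k$ when it is clear. By \eqref{recursion},
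\begin{equation}\label{minjump}
\min_Cg_k=\min_C\tilde g_k+h_k .
\end{equation}

\begin{lemma}\label{lem:thin}
Let $C\subset B$ be nonempty, compact and convex.
\begin{enumerate}
\item[\rm(i)] $P(C)\le R+T\diam C$.
\item[\rm(ii)] If $0<\varepsilon\le\diam C$, then $\displaystyle\sum_{k:\,D_k<\varepsilon}h_k\le\varepsilon T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $v\in C$ and let $\chi(g)=g(v)-\min_Cg\ge0$. Adding $\ip{\cdot}{w}$ to $g$ increases $\chi(g)$ by at most $\|w\|\diam C$. Hence \eqref{recursion} and \eqref{minjump} give
\[
\chi(g_k)\le\chi(g_{k+1})+\|x^{k+1}-x^k\|\diam C+\varphi_k(v)-h_k .
\]
Sum over $k$ and use $\chi(g_N)=0$.

(ii) Call a pair $a,b\in C$ admissible if $\|a-b\|\ge\varepsilon$. For a convex $g:\R^n\to\R$, put
\[
M(g)=\min_{a,b\text{ admissible}}\max\{g(a),g(b)\},\qquad
\psi(g)=M(g)-\min_Cg\ge0 .
\]
If $v$ minimizes $g$ on $C$, then $M(g)$ is attained by a pair lying within distance $\varepsilon$ of $v$. Indeed, suppose that an optimal pair contains a point $a$ with $\|a-v\|>\varepsilon$. Let $a'\in[v,a]$ be at distance $\varepsilon$ from $v$. Convexity gives $g(v)\le g(a')\le g(a)$, so the pair $v,a'$ is also optimal.

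We claim that
\begin{equation}\label{tilt}
\psi(g+\ip{\cdot}{w})\le\psi(g)+\varepsilon\|w\| .
\end{equation}
Write $g^t=g+t\ip{\cdot}{w}$. The functions $M_1(t)=M(g^t)$ and $M_0(t)=\min_Cg^t$ are Lipschitz. Take $t$ where both are differentiable, and a minimizer $v$ of $g^t$ on $C$. Since $M_0(t+s)\le M_0(t)+s\ip{v}{w}$ for all real $s$, we have $M_0'(t)=\ip{v}{w}$. An optimal pair within distance $\varepsilon$ of $v$ gives
\[
M_1(t+s)\le M_1(t)+s\big(\ip{v}{w}+\varepsilon\|w\|\big)\qquad(s>0).
\]
So $(M_1-M_0)'\le\varepsilon\|w\|$ almost everywhere, and integration over $[0,1]$ proves \eqref{tilt}.

Next compare $g_k$ with $\tilde g_k$. On $C$ we have $g_k\le\tilde g_k+h_k$, so \eqref{minjump} gives $\psi(g_k)\le\psi(\tilde g_k)$. If $D_k<\varepsilon$, every admissible pair contains a point where $\tilde g_k\ge0$. In that case $M(g_k)=M(\tilde g_k)$, and therefore $\psi(g_k)=\psi(\tilde g_k)-h_k$. Together with \eqref{tilt}, this yields
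\[
\psi(g_k)\le\psi(g_{k+1})+\varepsilon\|x^{k+1}-x^k\|-h_k\mathbf 1_{\{D_k<\varepsilon\}} .
\]
Sum over $k$ and use $\psi(g_N)=0\le\psi(g_0)$.
\end{proof}

The next lemma uses the classical formula for the probability that a random hyperplane separates two vectors, familiar in optimization from Goemans and Williamson \cite{GW}.

\begin{lemma}\label{lem:slice}
Let $C\subset B$ be compact and convex, with $\sum_kh_k(C)D_k(C)>0$. There is a nonempty compact convex set $C'\subset C$ such that $\dim C'<\dim C$ and
\[
P(C')\ge\frac1{4\pi}\sum_kh_k(C)D_k(C).
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^{n+1}$, and let $E=\{u\in\R^n:\ip{\xi}{(u,1)}=0\}$. For $a,b\in B$, the hyperplane $E$ meets $[a,b]$ with probability $\phi/\pi$, where $\phi$ is the angle between $(a,1)$ and $(b,1)$. These two vectors have norm at most $\sqrt2$, and they span a parallelogram of area at least $\|a-b\|$. Hence $\phi\ge\sin\phi\ge\|a-b\|/2$, and the probability is at least $\|a-b\|/(2\pi)$.

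Suppose that $h_k>0$, and let $v$ maximize $\varphi_k$ on $C$. Take $0<t<1$ and $a,b\in C$ with $\varphi_k(a),\varphi_k(b)>0$. As $-\tilde g_k$ is concave, $\varphi_k\ge th_k$ on the segment $tv+(1-t)[a,b]$. Taking the supremum over $a,b$, and setting $h_k(\emptyset)=0$, we obtain
\[
\Pr\big[h_k(C\cap E)\ge t\,h_k(C)\big]\ge\frac{(1-t)D_k(C)}{2\pi}.
\]
Integration in $t$ shows that $h_k(C\cap E)$ has expectation at least $h_k(C)D_k(C)/(4\pi)$. So $C'=C\cap E$ satisfies the required inequality with positive probability, and is then nonempty. Almost surely $E$ does not contain $C$, so that $\dim C'<\dim C$.
\end{proof}

\begin{theorem}[Depth--length inequality]\label{thm:depth}
For any points $x^0,\dots,x^N\in\R^n$, not all equal, the quantities \eqref{depth} satisfy
\begin{equation}\label{dl}
\sum_k\delta_k\le640\,T^{1-\theta}R^{\theta},\qquad\theta=2^{1-n}.
\end{equation}
\end{theorem}
\begin{proof}
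Put $p(C)=P(C)/(16\pi T)\le1$. We prove by induction on $r\ge0$ that, for nonempty compact convex $C\subset B$,
\begin{equation}\label{induct}
\dim C\le r\quad\Longrightarrow\quad p(C)^{2^r}\le R/T .
\end{equation}
If $P(C)\le2R$, then $p(C)^{2^r}\le p(C)\le R/T$. By Lemma \ref{lem:thin}(i), this covers $r=0$.

If $P(C)>2R$, the same lemma shows that $\varepsilon=P(C)/(2T)$ is smaller than $\diam C$. Lemma \ref{lem:thin}(ii) then gives
\[
\sum_kh_kD_k\ge\varepsilon\big(P(C)-\varepsilon T\big)=\frac{P(C)^2}{4T}.
\]
Lemma \ref{lem:slice} provides $C'$ with $\dim C'\le r-1$ and $p(C')\ge p(C)^2$. The induction hypothesis for $C'$ proves \eqref{induct}.

Finally take $C=B$. We may assume that $P(B)>0$. The functions $\varphi_k$ are positively homogeneous, so $D_k(B)\ge1$ whenever $h_k(B)>0$. Lemma \ref{lem:slice} gives $C'$ with $\dim C'\le n-1$ and
\[
P(B)\le4\pi P(C')=64\pi^2\,T\,p(C')\le64\pi^2\,T\,(R/T)^\theta .
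\]
Since $64\pi^2<640$, this is \eqref{dl}.
\end{proof}

\begin{corollary}\label{cor:length}
Let $\{x^k\}\subset\R^n$ be bounded, and suppose that for all $k$
\begin{equation}\label{approx}
\|x^{k+1}-x^k\|\le\kappa\,\dist\big(x^k,\conv\{x^j:\ j>k\}\big).
\end{equation}
Then $\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le(640\kappa)^{2^{n-1}}\diam\{x^k:\ k\ge0\}$.
\end{corollary}
\begin{proof}
For each initial part $x^0,\dots,x^N$ with $T>0$, we have $T\le\kappa\sum_k\delta_k\le640\kappa\,T^{1-\theta}R^\theta$. Hence $T\le(640\kappa)^{1/\theta}R$. Let $N\to\infty$.
\end{proof}

\section{Multi-objective programming: basic notions}\label{sec:mo}
For $a,b\in\R^m$ we write $a\le b$ if $a_i\le b_i$ for all $i$, and $a\ll b$ if $a_i<b_i$ for all $i$.

\begin{definition}
A point $x^*$ is a \emph{Pareto solution} of \eqref{problem} if $F(y)\le F(x^*)$ implies $F(y)=F(x^*)$. It is a \emph{weak Pareto solution} if no $y$ satisfies $F(y)\ll F(x^*)$.
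\end{definition}

As in \cite{GO,ROG}, the scalarization $f:\R^n\times\R^m_+\to\R$ is assumed to have the following properties.
\begin{itemize}
\item[(P1)] It is bounded below.
\item[(P2)] It is convex.
\item[(P3)] For every $z$, $F(y)\le F(x)$ implies $f(y,z)\le f(x,z)$, and $F(y)\ll F(x)$ implies $f(y,z)<f(x,z)$.
\item[(P4)] It is differentiable in $z$, and $\nabla_zf$ is continuous and nonnegative on $\R^n\times\R^m_+$.
\end{itemize}
Such a function is continuous: it is continuous in $x$ by (P2), and locally Lipschitz in $z$, locally uniformly in $x$, by (P4). We will also refer to an optional strengthening of (P3).
\begin{itemize}
\item[(P5)] For every $z$, $F(y)\le F(x)$ and $F(y)\ne F(x)$ imply $f(y,z)<f(x,z)$.
\end{itemize}
The function $f(x,z)=\sum_i\exp(z_i+F_i(x))$ of \cite{GO} has all five properties.

\section{Trajectories of the LQDPS Method}\label{sec:method}
Throughout this section $F$ has convex components, one of which is coercive, $f$ satisfies (P1)--(P4), $q$ satisfies \eqref{ab} with $\beta/\alpha\le\kappa$, and $\mu_k,\nu_k>0$.

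\subsection{Well-posedness}
The subproblems \eqref{method} have solutions, as shown in \cite{ROG}. Indeed, $\Omega^k$ is nonempty and compact, the objective is continuous, $f$ is bounded below, and the sublevel sets of $H_k$ are compact in $\R^m_{++}$. The solutions need not be unique, and what follows holds for any choice among them.

\begin{proposition}[Nearest point property]\label{prop:nearest}
The iterate $x^{k+1}$ minimizes $q(\cdot,x^k)$ on $\Omega^{k+1}$. Consequently $\{x^k\}$ satisfies \eqref{approx}.
\end{proposition}
\begin{proof}
Let $y\in\Omega^{k+1}\subset\Omega^k$. The pair $(y,z^{k+1})$ is feasible in \eqref{method}, and $f(y,z^{k+1})\le f(x^{k+1},z^{k+1})$ by (P3). Optimality forces $q(x^{k+1},x^k)\le q(y,x^k)$. Hence $\alpha\|x^{k+1}-x^k\|\le\beta\|y-x^k\|$. The set $\Omega^{k+1}$ is convex and contains $x^j$ for all $j>k$, so \eqref{approx} follows.
\end{proof}

\subsection{Length and convergence}
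\begin{theorem}\label{thm:upper}
Under the assumptions of this section, every sequence generated by \eqref{method} satisfies
\begin{equation}\label{upper}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le(640\kappa)^{2^{n-1}}\diam\Omega^0,
\end{equation}
and $(x^k,z^k)$ converges to a point $(x^*,z^*)\in\R^n\times\R^m_+$. If $\liminf\mu_k<\infty$, then $x^*$ is a weak Pareto solution of \eqref{problem}. If in addition (P5) holds, it is a Pareto solution.
\end{theorem}
\begin{proof}
The iterates lie in the compact set $\Omega^0$. Proposition \ref{prop:nearest} and Corollary \ref{cor:length} give \eqref{upper}, so $\{x^k\}$ converges. As in \cite{GO,ROG}, the optimality condition in $z$ reads
\[
\frac1{z_i^{k+1}}-\frac1{z_i^k}=\frac1{\nu_k}\frac{\partial f}{\partial z_i}(x^{k+1},z^{k+1})\ge0 .
\]
Thus each $z_i^k$ is positive and nonincreasing, and converges.

Let $L=\liminf\mu_k<\infty$ and $F(y)\le F(x^*)$. The point $y$ belongs to every $\Omega^k$, so
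\[
f(x^{k+1},z^{k+1})\le f(y,z^{k+1})+\tfrac12\mu_k\beta^2\|y-x^k\|^2 .
\]
Passing to the limit along a subsequence gives $f(x^*,z^*)\le f(y,z^*)+\frac12L\beta^2\|y-x^*\|^2$. For $0<t<1$ we may apply this to $x^*+t(y-x^*)$ in place of $y$. By (P2),
\[
f(x^*,z^*)\le f(y,z^*)+\tfrac12tL\beta^2\|y-x^*\|^2 .
\]
Letting $t\to0$ shows that $f(x^*,z^*)\le f(y,z^*)$. Then (P3) excludes $F(y)\ll F(x^*)$, and (P5) excludes $F(y)\ne F(x^*)$.
\end{proof}

\begin{remark}
The proof of \eqref{upper} uses only the first part of (P3), the inequalities \eqref{ab}, and the convexity and boundedness of the sets $\Omega^k$. It therefore applies to any sequence generated with quasiconvex objectives and bounded $\Omega^0$. The quasi-distance may also change at every iteration, provided its distortion stays at most $\kappa$.
\end{remark}

\section{Regularization with $q$, and related methods}\label{sec:var}
In \cite[Section 5]{ROG} the term $q^2$ of \eqref{method} is replaced by $q$. Another variant, in the vector form of \cite{BIS,ROGS}, takes for $x^{k+1}$ a weak Pareto solution of
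\begin{equation}\label{vector}
\min\{F(x)+\tfrac12\mu_kq^2(x,x^k)\,e^k:\ x\in\Omega^k\},\qquad e^k\in\R^m_{++}.
\end{equation}

\begin{proposition}
Under the assumptions of Section \ref{sec:method}, both variants satisfy \eqref{upper}. For the first variant, the limit is a weak Pareto solution if $\liminf\mu_k=0$.
\end{proposition}
\begin{proof}
The proof of Proposition \ref{prop:nearest} is unchanged for the first variant. For the second, a point $y\in\Omega^{k+1}$ with $q(y,x^k)<q(x^{k+1},x^k)$ would strictly improve every component in \eqref{vector}. So Corollary \ref{cor:length} applies to both. If $\liminf\mu_k=0$ in the first variant, the passage to the limit in the proof of Theorem \ref{thm:upper} directly gives $f(x^*,z^*)\le f(y,z^*)$ whenever $F(y)\le F(x^*)$, and (P3) concludes.
\end{proof}

The same estimate applies to explicit methods that satisfy the descent condition of Absil et al.\ \cite{AMA}. An example is an Armijo line search along directions that make a uniformly acute angle with the negative gradient.

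\begin{proposition}
Let $g:\R^n\to\R$ be convex, let $\sigma>0$, and let $\{x^k\}$ be a bounded sequence with
\[
g(x^k)-g(x^{k+1})\ge\sigma\|w^k\|\,\|x^{k+1}-x^k\|,\qquad0\ne w^k\in\partial g(x^k).
\]
Then its length is at most $(640/\sigma)^{2^{n-1}}$ times its diameter.
\end{proposition}
\begin{proof}
If $y$ is in the convex hull of the later iterates, then $g(y)\le g(x^{k+1})$. The subgradient inequality gives $\|w^k\|\|y-x^k\|\ge g(x^k)-g(x^{k+1})$. Thus \eqref{approx} holds with $\kappa=1/\sigma$.
\end{proof}

\section{Worst-case examples}\label{sec:ex}
We first construct long paths, and then show that the method can be made to follow them.

\subsection{Long paths}
Write points of $\R^n$ as $y=(y_1,\bar y)$ with $\bar y\in\R^{n-1}$, and let $e_1=(1,0,\dots,0)$.

\begin{definition}
A \emph{ramp} in $\R^n$ with \emph{speed} $V$ and \emph{drift} $\omega>0$ consists of a $V$-Lipschitz curve $y:[0,\infty)\to\R^n$ and vectors $u(t)=(1,\bar u(t))$ with $\|\bar u(t)\|\le1$, such that $y(t)+\omega te_1$ is bounded and
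\begin{equation}\label{ramp}
\ip{u(t)}{y(t)-y(t')}\ge\min\{t'-t,1\}\qquad(0\le t\le t').
\end{equation}
\end{definition}
For a ramp we have $\|u(t)\|\le\sqrt2$ and $\diam y([0,t])\le\omega t+O(1)$ as $t\to\infty$. In $\R$, the curve $y(t)=-t$ is a ramp with speed and drift $1$. The next lemma slows a ramp down and superimposes a fast motion, back and forth along a parabola, using one new coordinate. Its first application gives a planar curve that repeatedly shaves a curved boundary, much like the nested polygons of \cite{BDLM}.

\begin{lemma}\label{lem:lift}
Suppose that $\R^n$ contains a ramp with speed $V$ and drift $\omega$, and let $p\ge4$. Then $\R^{n+1}$ contains a ramp with speed $8V/p+3p$ and drift $4\omega/p$. Its last coordinate is affine with slope $\pm2p$ on each interval $[jp,jp+p-2]$, $j=0,1,\dots$
\end{lemma}
\begin{proof}
Call $[jp,jp+p-2)$ the $j$th \emph{sweep} and $[jp+p-2,jp+p)$ the $j$th \emph{pause}. Let $\xi$ be the continuous function with $\xi(0)=0$ that has slope $(-1)^j$ on the $j$th sweep and is constant on each pause. Then $0\le\xi\le p-2$. Let $\varsigma(t)=\pm1$ be the slope on the sweep containing $t$, or on the next sweep if $t$ is in a pause. Let $b(t)$ be the time spent in pauses during $[0,t]$, and put $v(t)=2t/p-b(t)\in[0,2]$. From the given ramp $(y,u)$ define
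\begin{align*}
Y(t)&=\Big(4y_1(t/p)+v(t)-\tfrac12\xi(t)^2,\ \ 8\bar y(t/p),\ \ 2p\,\xi(t)\Big),\\
U(t)&=\Big(1,\ \ \tfrac12\bar u(t/p),\ \ \frac{\xi(t)-\varsigma(t)}{2p}\Big).
\end{align*}
The last two blocks of $U$ each have norm at most $1/2$. The curve $Y$ has Lipschitz constant at most $8V/p+1+(p-2)+2p$, and $Y(t)+(4\omega/p)te_1$ is bounded.

It remains to check \eqref{ramp}. For $t\le t'$ and $\Delta=\xi(t')-\xi(t)$, expanding the inner product gives $\ip{U(t)}{Y(t)-Y(t')}=I_1+I_2$, where
\[
I_1=4\ip{u(t/p)}{y(t/p)-y(t'/p)}+v(t)-v(t'),\qquad
I_2=\tfrac12\Delta^2+\varsigma(t)\Delta\ge-\tfrac12 .
\]
If $t'-t\ge p$, then $I_1\ge4-2$, and so $I_1+I_2\ge1$. If $t'-t<p$, then
\[
I_1\ge\frac{4(t'-t)}p-\frac{2(t'-t)}p+b(t')-b(t)\ge b(t')-b(t).
\]
When $[t,t']$ contains a whole pause, this again gives $I_1\ge2$ and $I_1+I_2\ge1$. Otherwise $\xi$ moves only in the direction $\varsigma(t)$ during $[t,t']$. Then $\varsigma(t)\Delta$ is the time spent in sweeps during $[t,t']$, and $I_1+I_2\ge t'-t$.
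\end{proof}

\begin{proposition}\label{prop:ramps}
For $n\ge2$ and $s\ge1$, there is a ramp in $\R^n$ with speed $128s$ and drift $\omega=8^{1-n}s^{1-2^{n-1}}$, such that
\begin{equation}\label{sample}
\sum_{k<N}\|y(k+1)-y(k)\|\ge56\,sN-O(1)\qquad(N\to\infty).
\end{equation}
In particular, $s=2$ gives speed $256$ and $1/\omega\ge4\cdot2^{2^{n-1}}$.
\end{proposition}
\begin{proof}
Put $p_i=32\,s^{2^{n-1-i}}$ for $0\le i\le n-1$, so that $p_i^2=32p_{i-1}$. Start from the ramp in $\R$, whose speed is at most $4p_0$, and apply Lemma \ref{lem:lift} with $p=p_1,\dots,p_{n-1}$ in turn. After the $i$th application the speed is at most $32p_{i-1}/p_i+3p_i=4p_i$. The final speed is $4p_{n-1}=128s$, and the drift is $\prod_{i=1}^{n-1}(4/p_i)=\omega$.

In the last application $p=32s$. Each sweep contains at least $p-4\ge7p/8$ intervals $[k,k+1]$ with $k$ an integer. On each of them the last coordinate changes by $64s$. This gives \eqref{sample}.
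\end{proof}

\subsection{From paths to instances}
We build a convex objective from convex sets with rapidly decreasing weights, a standard device in counterexamples (compare \cite{BDLM,BP}). In the next two lemmas $x^0,\dots,x^N$ is a path with $N\ge1$ and $x^{k+1}\ne x^k$. Its length is $T$ and its convex hull is $K$.

\begin{lemma}\label{lem:realize}
Let $q$ be a quasi-distance satisfying \eqref{ab}. Suppose that there are $A,\sigma>0$ and closed convex sets $\Pi_k\supset\{x^{k+1},\dots,x^N\}$ such that
\begin{equation}\label{sharp}
q(x,x^k)+A\dist(x,\Pi_k)\ge q(x^{k+1},x^k)+\sigma\|x-x^{k+1}\|\qquad(x\in\R^n,\ k<N).
\end{equation}
Then, for any $m\ge1$, there are instances with $m$ objectives and quasi-distance $q$ whose iterates are necessarily $x^0,\dots,x^N,x^N,\dots$, and whose relative lengths are arbitrarily close to $T/\diam K$.
\end{lemma}
\begin{proof}
Let $s_k=q(x^{k+1},x^k)>0$. For $k=N-1,\dots,0$ in this order, define $\mu_k$ and $a_k$ by
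\[
\sigma\mu_ks_k=2+\sum_{k<j<N}a_j,\qquad a_k=A\mu_ks_k .
\]
Put $\mu_k=1$ for $k\ge N$, and $\nu_k=1$ for all $k$. For $a>0$ let
\[
g(x)=\|x-x^N\|+\sum_{j<N}a_j\dist(x,\Pi_j)+a\dist(x,K).
\]
Take $F=(g,\dots,g)$ and $f(x,z)=g(x)+\sum_iz_i$. The function $g$ is convex and coercive, (P1)--(P4) hold, and \eqref{method} splits into separate problems in $x$ and in $z$.

Fix $k<N$ and let $G=g+\frac12\mu_kq^2(\cdot,x^k)$. The distances to $K$ and to $\Pi_j$, $j\le k$, vanish at $x^{k+1}$. The other distances in $g$ are $1$-Lipschitz. Using $\frac12q^2-\frac12s_k^2\ge s_k(q-s_k)$ and \eqref{sharp}, we get
\begin{align*}
G(x)-G(x^{k+1})&\ge\mu_ks_k\big(q(x,x^k)-s_k+A\dist(x,\Pi_k)\big)-\Big(1+\sum_{k<j<N}a_j\Big)\|x-x^{k+1}\|\\
&\ge\|x-x^{k+1}\| .
\end{align*}
So $x^{k+1}$ is the unique minimizer of $G$ on $\R^n$. It is feasible, because $g(x^{k+1})\le G(x^k)=g(x^k)$. Since $g$ vanishes only at $x^N$, the method stays there.

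Finally, $g(x^0)$ does not depend on $a$, and $K\subset\Omega^0\subset K+(g(x^0)/a)B$. Thus $\diam\Omega^0\to\diam K$ as $a\to\infty$.
\end{proof}

\begin{lemma}\label{lem:shortcut}
Suppose that $\delta_k\ge\delta>0$ and $\|x^{k+1}-x^k\|\le\ell$ for all $k<N$, with $\delta_k$ as in \eqref{depth}. Then $\Lambda_n(\kappa)\ge T/\diam K$ for every $\kappa>\ell/\delta$.
\end{lemma}
\begin{proof}
Note that $\kappa>1$, and put $\gamma=\max\{\ell/\kappa,\delta/2\}<\delta$. Allow two kinds of moves. An ordinary move joins any two points and costs their Euclidean distance. A \emph{shortcut} goes from some $x^j$ to $x^{j+1}$ and costs $\gamma$. Let $q(x,y)$ be the infimum of the costs of finite chains of moves from $y$ to $x$. The triangle inequality holds. Every move costs at least $1/\kappa$ times its length, so $\|x-y\|/\kappa\le q(x,y)\le\|x-y\|$. Thus $q$ is a quasi-distance of distortion at most $\kappa$.

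Consider a chain from $x^k$ to $x$. If it has no shortcut, it costs at least $\|x-x^k\|$. If its only shortcut starts at $x^k$, it costs at least $\gamma+\|x-x^{k+1}\|$. In every other case it costs at least $\delta$, because $2\gamma\ge\delta$ and the points $x^j$ are at least $\delta$ apart. In particular $q(x^{k+1},x^k)=\gamma$.

Let $\Pi_k=\conv\{x^{k+1},\dots,x^N\}$. Since $\|x-x^k\|+\dist(x,\Pi_k)\ge\delta$, we obtain
\[
q(x,x^k)+\dist(x,\Pi_k)-\gamma\ge\min\{\|x-x^{k+1}\|,\ \delta-\gamma\}.
\]
The left side is also at least $(\|x-x^{k+1}\|-\ell)/\kappa-\gamma$. These two bounds imply \eqref{sharp} with $A=1$ and some $\sigma>0$, so Lemma \ref{lem:realize} applies.
\end{proof}

\subsection{The exact exponent}
\begin{theorem}\label{thm:lower}
If $n\ge2$ and $\kappa\ge200$, then $\Lambda_n(\kappa)>(\kappa/200)^{2^{n-1}}$.
\end{theorem}
\begin{proof}
Take the ramp of Proposition \ref{prop:ramps} with $s=\kappa/200$, and let $x^k=y(k)$ for $0\le k\le N$. By \eqref{ramp}, $\ip{u(k)}{x^k-x^j}\ge1$ for $j>k$. Hence $\delta_k\ge1/\sqrt2$. The steps have length at most $128s$, and $128\sqrt2\,s<\kappa$. Lemma \ref{lem:shortcut} and \eqref{sample} give
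\[
\Lambda_n(\kappa)\ge\frac{56sN-O(1)}{\omega N+O(1)} .
\]
As $N\to\infty$, the right side tends to $56\cdot8^{n-1}s^{2^{n-1}}$.
\end{proof}

\begin{remark}
For $n\ge2$, the exponent $\theta$ in \eqref{dl} cannot be increased, even with a constant depending on $n$. An exponent $\theta'>\theta$ would give $\Lambda_n(\kappa)=O(\kappa^{1/\theta'})$ as $\kappa\to\infty$, contrary to Theorem \ref{thm:lower}.
\end{remark}

\subsection{Distortion close to one}
\begin{theorem}\label{thm:near}
Let $\kappa>1$ and $J=\lceil400/(\kappa-1)\rceil$. If $n\ge J+2$, then $\Lambda_n(\kappa)>2^{2^{n-J-1}}$. Consequently, for fixed $\kappa>1$, $\log_2\log_2\Lambda_n(\kappa)=n+O(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Take the ramp of Proposition \ref{prop:ramps} in $\R^{n-J}$ with $s=2$. Let $c^0=0\in\{0,1\}^J$, and obtain $c^{k+1}$ from $c^k$ by flipping the coordinate of index $1+(k\bmod J)$. The number $\ip{c^k-c^{k+1}}{c^k-c^j}$ is always nonnegative, and equals $1$ for $k<j\le k+J$. Define $\rho>0$ by $\rho^2=\sqrt2\,J/256$, and put
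\[
x^k=\big(\rho\,y(k/J),\ c^k\big),\qquad U^k=\big(u(k/J)/\rho,\ c^k-c^{k+1}\big).
\]
By \eqref{ramp}, the first block contributes at least $\min\{(j-k)/J,1\}$ to $\ip{U^k}{x^k-x^j}$. So this inner product is at least $1$ for all $j>k$.

Both $\|U^k\|^2$ and $\|x^{k+1}-x^k\|^2$ are at most $\ell^2:=1+256\sqrt2/J<\kappa$. Hence Lemma \ref{lem:shortcut} applies to $x^0,\dots,x^N$ with $\delta=1/\ell$. This path has length at least $N$. Its diameter is at most $\omega N+O(1)$, because $\rho\le J$. Letting $N\to\infty$ gives $\Lambda_n(\kappa)\ge1/\omega>2^{2^{n-J-1}}$. The last assertion follows by combining this with Theorem \ref{thm:upper}.
\end{proof}

\subsection{The $\ell_1$ distance}
In the preceding examples the quasi-distance was adapted to the path. We now fix it to be the $\ell_1$ distance of Example \ref{ex:moreno}. The path will follow a ramp one coordinate at a time, while a few extra coordinates run through a long cycle on a cube.

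\begin{theorem}\label{thm:l1}
For every $n\ge100$, there is an instance in $\R^n$ with $q(x,y)=\|x-y\|_1$ whose relative length exceeds
\[
2^{2^{\,n-8\log_2n-33}} .
\]
Every instance with this quasi-distance has relative length at most $(640\sqrt n)^{2^{n-1}}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound set
\[
p=14+\lceil4\log_2n\rceil,\qquad d=n-2p\ge4,\qquad\lambda=d^{-2},\qquad\eta=2^{-p}\le2^{-14}\lambda^2 .
\]

\emph{Step 1: the path.} Define $b^1,\dots,b^d\in\R^d$ by $b^i_j=\cos(\pi(i-j)/d)$. These vectors span a plane. Moreover $b^i_i=1$, and $|b^i_j|\le\cos(\pi/d)\le1-4\lambda$ for $j\ne i$. Take the ramp $(y,u)$ of Proposition \ref{prop:ramps} in $\R^{d-2}$ with $s=2$, and place it, by a linear isometry, in the orthogonal complement of that plane.

Let $w^0=y(0)$ and $i(k)=1+(k\bmod d)$. Obtain $w^{k+1}$ from $w^k$ by replacing its coordinate $i(k)$ with that of $y(k\eta)$. Each coordinate of $w^k$ and of $w^{k+1}$ agrees with that of some $y(j\eta)$ with $k-d\le j\le k$. Therefore
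\begin{equation}\label{track}
\|w^k-y(k\eta)\|_1,\ \ \|w^{k+1}-y(k\eta)\|_1\ \le\ 256\,d^2\eta\le\lambda/64 .
\end{equation}

Let $\gamma^0,\gamma^1,\dots$ be a cyclic Gray code: a sequence of period $2^p$ that visits every vertex of $\{0,1\}^p$ once per period and changes one coordinate at each step. Put
\[
c^k=(\gamma^{\lceil k/2\rceil},\gamma^{\lfloor k/2\rfloor})\in\{0,1\}^{2p},\qquad v^k=2c^k-(1,\dots,1).
\]
Then $\ip{v^k}{c^k-c^j}=\|c^k-c^j\|_1$. This number equals $1$ for $j=k+1$. It is at least $2$ for $2\le j-k\le2^p$, since both halves of the vectors then differ.

Consider the path $X^0,Y^0,X^1,Y^1,\dots,X^N$ in $\R^n$, where
\[
X^k=(w^k,\tfrac\lambda4c^k),\qquad Y^k=(w^{k+1},\tfrac\lambda4c^k),
\]
and $Y^k$ is listed only if it differs from $X^k$. Each step changes exactly one coordinate.

\emph{Step 2: supporting vectors.} We claim that for each step, from $Z$ to $Z'$, there is $U\ne0$ with
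\begin{equation}\label{support}
\ip{U}{Z-Z'}=\|U\|_\infty\|Z-Z'\|_1,\qquad
\ip{U}{Z'-Z''}>0\ \text{ for every $Z''$ after $Z'$}.
\end{equation}
Let $\hat b^k=\pm b^{i(k)}$, with the sign chosen so that $\ip{\hat b^k}{w^k-w^{k+1}}\ge0$. Take
\begin{align*}
U&=\big(\hat b^k+\lambda u(k\eta),\ \tfrac12v^k\big)&&\text{for the step }X^k\to Y^k,\\
U&=\big(\hat b^{k+1}+\lambda u(k\eta),\ 2v^k\big)&&\text{for the step }Y^k\to X^{k+1}.
\end{align*}
In the first case, the entry $i(k)$ has the required sign and modulus at least $1-\sqrt2\lambda$. All other entries have modulus at most $\max\{1-4\lambda+\sqrt2\lambda,\frac12\}$, which is smaller. In the second case, $\|U\|_\infty=2$ and $\ip{U}{Z-Z'}=\lambda/2$. This proves the equality in \eqref{support}.

For the inequality, let $Z''$ be $X^j$ or $Y^j$, with $j>k$. In both cases the first block of $Z'$ is $w^{k+1}$, and the entries of the first block of $U$ have modulus at most $2$. The $b^i$ are orthogonal to the ramp. So, by \eqref{ramp} and \eqref{track}, the first block contributes at least
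\[
\lambda\min\{(j-k)\eta,1\}-\lambda/16
\]
to $\ip{U}{Z'-Z''}$. This is at least $-\lambda/16$ always, and at least $15\lambda/16$ if $j-k\ge2^p$.

For the step $X^k\to Y^k$, the second block contributes $\frac\lambda8\|c^k-c^j\|_1$. This is nonnegative, and at least $\lambda/8$ if $j-k\le2^p$. The total is therefore positive.

For the step $Y^k\to X^{k+1}$, the second block contributes $\frac\lambda2(\|c^k-c^j\|_1-1)$. This is at least $-\lambda/2$ always, and at least $\lambda/2$ if $2\le j-k\le2^p$. The total is positive for $j\ge k+2$. The remaining possibility is $Z''=Y^{k+1}\ne X^{k+1}$, and then
\[
\ip{U}{Z'-Z''}\ge(1-\sqrt2\lambda)\|w^{k+1}-w^{k+2}\|>0 .
\]
This proves \eqref{support}.

\emph{Step 3: the instance.} Fix a step, and let $i$ be the coordinate that it changes. There are finitely many strict inequalities in \eqref{support}, so we may increase $|U_i|$ slightly without violating them. After rescaling, $|U_i|=1$ and $|U_j|\le1-\tau$ for $j\ne i$, with some $\tau>0$. The half-space $\Pi=\{x:\ip{U}{x-Z'}\le0\}$ contains $Z'$ and all later points. For every $x$,
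\[
\|x-Z\|_1\ge\ip{U}{Z-x}+\tau\sum_{j\ne i}|x_j-Z_j| .
\]
Adding $2\|U\|\dist(x,\Pi)=2\max\{\ip{U}{x-Z'},0\}$ to both sides gives
\[
\|x-Z\|_1+2\|U\|\dist(x,\Pi)\ge\|Z'-Z\|_1+|\ip{U}{x-Z'}|+\tau\sum_{j\ne i}|x_j-Z'_j| .
\]
The last two terms form a norm of $x-Z'$. As there are finitely many steps, \eqref{sharp} holds with common constants $A$ and $\sigma$.

The path has length at least $\lambda N/4\ge\eta N$ and diameter at most $\omega\eta N+O(1)$. Here $1/\omega\ge4\cdot2^{2^{d-3}}$ and $d-3\ge n-8\log_2n-33$. For large $N$, Lemma \ref{lem:realize} gives the required instance.
\end{proof}

\section{Conclusions}
For convex objectives with a coercive component, the LQDPS method has finite length under the hypotheses of \cite{ROG}. For $n\ge2$ and $\kappa\ge200$, its worst relative length is $(c\kappa)^{2^{n-1}}$ with $1/200\le c\le640$. Replacing the Euclidean distance by a quasi-distance thus preserves convergence, but raises the worst-case length from at most $n^{O(n)}$ to a doubly exponential function of $n$. This already happens for any fixed distortion larger than one, and for the $\ell_1$ distance.

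The lower bounds use proximal parameters adapted to the objective. We have not treated constant parameters, or the distances $\ell_p$ with $p\ne1,2$. The upper bound covers these cases, and it would be interesting to know whether they also exhibit doubly exponential growth.

\end{document}
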